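# Noise Regularizes Over-parameterized Rank One Matrix Recovery Suboptimally at Every Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurate an over-parameterized model can become when noise in its weights is the only regularizer. Specifically, we recover a rank one matrix $Y^*\in\mathbb R^{d\times d}$ from an observation with entrywise noise variance $\sigma^2$, at high signal-to-noise ratio, by running perturbed gradient descent on a product of $L$ matrices. Liu, Li, Zhou and Zhao (2022) proved that two factors give a mean square error of order $\sigma^2/d$. The minimax error is asymptotically $2\sigma^2/d$. We prove that their algorithm cannot guarantee this value, whatever the depth and the noise levels. Its best guarantee is $B_L\sigma^2/d$, where $B_L$ is explicit and decreases from $6$ at $L=2$ to $2+16/e^2\approx4.17$. Even exact minimization of its expected loss cannot go below $2+4/e\approx3.47$. Our bounds are sharp at every depth. In contrast, three factors attain the minimax constant $2$, to any accuracy, if the perturbation is made rare and large. The proofs rest on an exact description of all stationary points of the noise-smoothed loss of a deep matrix factorization.

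## 1 Introduction

Deep networks usually have far more parameters than their data can determine, yet they often predict well without an explicit penalty. Noise in the training algorithm is a leading explanation (Keskar et al., 2017). If noise acts as a regularizer, we should ask how good a regularizer it is.

Two lines of research study implicit regularization in matrix factorization. The first concerns gradient descent (GD) from a small initialization, which favors low rank, increasingly so with depth (Li et al., 2018; Arora et al., 2019). There the regularization comes from the starting point.

The second line expands the effect of noise to second order and obtains a penalty on the trace of the Hessian (Blanc et al., 2020; Orvieto et al., 2023). For deep matrix factorization, Gatmiry et al. (2023) show that this penalty is a power of the nuclear norm at every depth. The expansion does not say what happens to components that are no larger than the perturbation. In a denoising problem, these are the components that must be removed.

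Liu et al. (2022) give a statistical guarantee for noise of finite size. They fit $XX^\top$, with $X\in\mathbb R^{d\times d}$, to a noisy rank one matrix by perturbed gradient descent (P-GD), which evaluates each gradient at randomly perturbed weights. From any initialization in a prescribed set, P-GD attains mean square error $\mathcal O(\sigma^2/d)$, whereas GD attains only order $\sigma^2$. Their experiments show the same effect for $UV^\top$.

This rate is optimal, so any gain in accuracy must come from the leading constant. Under Gaussian noise the minimax error is $(2+o(1))\sigma^2/d$ (Donoho and Gavish, 2014). With two factors, weight noise amounts to soft thresholding of singular values, whose constant is $6$ (Gavish and Donoho, 2014). Depth is the natural remedy, since it turns weight decay into a nonconvex penalty that hardly shrinks a strong signal.

We determine exactly how much depth helps P-GD. For $L\ge2$ factors, let
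$$
A_L=2+4c_L,\quad c_L=\Big(1-\frac1{L-1}\Big)^{L-2},\qquad
B_L=2+4c_L',\quad c_L'=4\Big(1-\frac1L\Big)^2\Big(1-\frac2L\Big)^{L-2},\tag{1}
$$
with $0^0=1$. The best constant that P-GD can guarantee over a natural class of initializations is $B_L>2+16/e^2$. The best constant for a global minimizer of its expected loss is $A_L>2+4/e$. The lower bounds are uniform in the depth, the widths and the layerwise noise levels. We then show that the barrier can be removed. With three factors, and perturbations in only a small fraction of the iterations, P-GD attains a constant arbitrarily close to $2$.

Our work is closest to Liu et al. (2022), Orvieto et al. (2023) and Gatmiry et al. (2023). The first two identify the effect of weight noise on two factors, and the third treats any depth to second order. To our knowledge, the smoothed loss has not been solved before for three or more factors and noise of finite size.

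Section 2 describes the model and the algorithm. Section 3 gives the main theorems. Section 4 evaluates the constants, and Section 5 discusses the scope of the results and related literature. The appendices complete all proofs.

**Notations:** We write $\|\cdot\|_{\rm F}$ and $\|\cdot\|_2$ for the Frobenius and spectral norms, $\langle\cdot,\cdot\rangle$ for the Frobenius inner product, and $\mathsf s_i(\cdot)$ for the $i$-th largest singular value, padded with zeros. Unless stated otherwise, $C$ is an absolute constant that may change from line to line.

## 2 Model and Algorithm

We observe
$$Y=Y^*+\Gamma\in\mathbb R^{d\times d},\qquad Y^*=\beta\,a_*b_*^\top,$$
where $a_*,b_*$ are unit vectors. The entries of $\Gamma/\sigma$ are i.i.d. from a fixed sub-Gaussian law with mean $0$ and variance $1$. We put $\tau=\sigma\sqrt d$.

The model has $L\ge2$ factors and $n=L-1$ hidden layers. Its parameter is $X=(X_1,\dots,X_L)$, with $X_l\in\mathbb R^{d_l\times d_{l-1}}$ and $d_0=d_L=d$. Define
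$$M(X)=X_L\cdots X_1,\qquad \mathcal F(X)=\|M(X)-Y\|_{\rm F}^2,\qquad \mathcal R(X)=\|M(X)-Y^*\|_{\rm F}^2/\tau^2 .$$
The mean square error $d^{-2}\|M(X)-Y^*\|_{\rm F}^2$ equals $\mathcal R(X)\,\sigma^2/d$. Thus $\mathcal R$ is the constant of interest.

A perturbation $W=(W_1,\dots,W_L)$ has independent layers. Each $W_l$ is bounded and centered, with uncorrelated entries of variance $\gamma_l^2>0$. The choice of Liu et al. (2022), independent columns uniform on a sphere of radius $\nu$, has $\gamma_l^2=\nu^2/d_l$. With a fresh perturbation at each step, P-GD iterates
$$X^{(t+1)}=X^{(t)}-\eta\,\nabla\mathcal F\big(X^{(t)}+\xi_tW^{(t)}\big),\tag{2}$$
where the $\xi_t$ are independent Bernoulli$(p)$ variables. The case $p=1$ is the algorithm of Liu et al. (2022), and $L=2$ is their rectangular model. We call the perturbation *intermittent* if $p<1$.

The update (2) is a stochastic gradient method for the polynomial
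$$\tilde{\mathcal F}_p=(1-p)\mathcal F+p\,\tilde{\mathcal F},\qquad\text{where}\quad \tilde{\mathcal F}(X)=\mathbb E_W\,\mathcal F(X+W).\tag{3}$$
The noise levels will enter only through $\kappa=d^2\gamma_1^2\cdots\gamma_L^2$.

## 3 Convergence Analysis

We first define the long-run behavior that our theorems describe.

**Definition 1 (Settling).** P-GD started at $X^{(0)}$ *settles in* a set $\mathcal S$ if there are $t_0\ge0$ and $c>0$, independent of $\eta$, such that
$$\mathbb P\big(X^{(t)}\in\mathcal S\text{ for all }t_0/\eta\le t\le e^{c/\eta}\big)\to1\quad\text{as }\eta\to0 .$$

Throughout, $0<\varepsilon\le\varepsilon_0$ for a small absolute constant $\varepsilon_0$, and $K=\lceil1/\varepsilon\rceil$. We make one assumption on the data and one on the initialization.

**Assumption 1 (Signal-to-Noise Ratio).** We have $\beta\ge\tau/\varepsilon^2$ and
$$(2-\varepsilon)\tau\le\mathsf s_{K+1}(\Gamma)\le\|\Gamma\|_2\le(2+\varepsilon)\tau .$$
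Moreover, $|a_*^\top\Gamma b_*|$, $\big|\|\Gamma b_*\|_2-\tau\big|$ and $\big|\|\Gamma^\top a_*\|_2-\tau\big|$ are at most $\varepsilon\tau$.

Liu et al. (2022) assume $\beta/\tau\gtrsim\sqrt d$. A large constant suffices here.

The origin is a stationary point of (3), so every guarantee must exclude some initializations. We require a start that is better than the origin.

**Assumption 2 (Proper Initialization).** $\tilde{\mathcal F}_p(X^{(0)})<\tilde{\mathcal F}_p(0)$.

We call any point satisfying this inequality *proper*. If there is none, the noise is so strong that the zero matrix minimizes (3).

**Remark.** Both assumptions are deterministic. Lemma 7 verifies the first, and Lemma 8 shows that P-GD reaches a proper point from a random start.

Our main result is the following lower bound.

**Theorem 1 (Lower Bound at Every Depth).** Suppose Assumption 1 holds and $p=1$. Take any depth $L\ge2$, any hidden widths $d_1,\dots,d_n\ge K$, and any noise levels $\gamma_l>0$. These may depend on $Y$ and $Y^*$.

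1. Every global minimizer of $\tilde{\mathcal F}$ has $\mathcal R\ge A_L-C\varepsilon$.
2. If proper points exist, there is a nonempty open set of proper initializations from which P-GD settles in $\{\mathcal R\ge B_L-C\varepsilon\}$, with $t_0=0$.

Since $t_0=0$, early stopping does not avoid the second bound.

For the upper bounds, all hidden widths equal $m$, and we write $\kappa=\ell^2/m^{n-1}$. If $m=d$ and every layer is perturbed with radius $\nu$, then $\ell=\nu^L$.

**Theorem 2 (Sharpness).** Suppose Assumption 1 holds, $p=1$ and $m\ge L^2\beta/(\varepsilon\tau)$.

1. If $n\ell=(2+2\varepsilon)\sqrt{c_L}\,\tau$, every global minimizer of $\tilde{\mathcal F}$ has $\mathcal R\le A_L+C\varepsilon$.
2. If $n\ell=(2+2\varepsilon)\sqrt{c'_L}\,\tau$, proper points exist, and from each of them P-GD settles in $\{\mathcal R\le B_L+C\varepsilon\}$.

**Theorem 3 (Intermittent Noise Attains the Minimax Constant).** Suppose Assumption 1 holds. Take $L=3$, $m\ge\beta/\tau$, $p=\varepsilon^2$ and $\ell=2\tau p^{-3/4}$. Then proper points exist, and from each of them P-GD settles in $\{\mathcal R\le2+C\varepsilon\}$.

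Theorem 3 needs both the third factor and the intermittency. Theorem 1 rules out $p=1$. For $L=2$, the objective $\tilde{\mathcal F}_p$ equals $\mathcal F+pd(\gamma_2^2\|X_1\|_{\rm F}^2+\gamma_1^2\|X_2\|_{\rm F}^2)$ up to a constant. Changing $p$ then only rescales the noise levels, and the lower bound $6$ remains.

***Proof of Theorems 1–3.*** After rescaling $Y$, the weights and $\eta$, we may assume $\tau=1$. Let $y_i=\mathsf s_i(Y)$. Weyl's inequalities give
$$|y_1-\beta|\le3,\qquad 2-\varepsilon\le y_K\le y_2\le2+\varepsilon.\tag{4}$$
Theorem 4 below shows that at every stationary point of $\tilde{\mathcal F}$,
$$M(X)=\sum_is_ia_ib_i^\top\quad\text{for some singular value decomposition (SVD)}\quad Y=\sum_iy_ia_ib_i^\top.\tag{5}$$
For such a point, the error beyond the constant $2$ comes from shrinking the signal and from fitting noise.

**Lemma 1 (Error Decomposition).** If (5) holds, then
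$$\big|\sqrt{\mathcal R(X)}-\sqrt{2+\mathcal E}\big|\le C\varepsilon,\qquad\text{where}\quad\mathcal E=(y_1-s_1)^2+\sum_{i\ge2}s_i^2 .$$

The next lemma shows that the two contributions cannot both be small.

**Lemma 2 (Shrink or Overfit).** In the setting of Theorem 1, a global minimizer with $y_1-s_1<2$ satisfies
$$2y_is_i\ge c_Ly_i^2-(1+\varepsilon)(y_1-s_1)^2\qquad\text{for all }2\le i\le\min_ld_l .$$

If $y_1-s_1\ge2$, then $\mathcal E\ge4\ge4c_L$. Otherwise, averaging Lemma 2 over $i=2,\dots,K$ gives
$$\mathcal E\ge c_Ly_K^2-4\varepsilon+\sum_{i=2}^K\Big(s_i^2-\frac{2y_is_i}{K-1}\Big)\ge c_Ly_K^2-4\varepsilon-\frac{y_2^2}{K-1}\ge4c_L-C\varepsilon .\tag{6}$$
With Lemma 1, this proves the first part of Theorem 1.

P-GD can also be caught at local minimizers. We call a nonempty compact set $\mathcal M$ a *trap* if $\tilde{\mathcal F}_p$ is constant on $\mathcal M$ and strictly larger on the rest of some neighborhood of $\mathcal M$. Every point of a trap is stationary.

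**Lemma 3 (A Bad Trap).** In the setting of Theorem 1, if proper points exist, then there is a trap of proper points on which $\mathcal E\ge4c_L'-C\varepsilon$.

The next two lemmas describe the landscape when the noise is tuned.

**Lemma 4 (Tuned Noise).** In both parts of Theorem 2, proper points exist, and every global minimizer has $\mathcal E\le(n\ell)^2+C\varepsilon$. In the second part, every proper stationary point is a global minimizer.

**Lemma 5 (Intermittent Noise).** In the setting of Theorem 3, proper points exist. Every proper stationary point of $\tilde{\mathcal F}_p$ is a global minimizer, has the form (5), and has $\mathcal E\le36\varepsilon$.

Finally, we pass from the landscape to the iterates.

**Lemma 6 (Behavior of P-GD).** Let $0<p\le1$ and let $\mathcal N$ be an open set.

1. If $\mathcal N$ contains a trap, there is a nonempty open $\mathcal U\subseteq\mathcal N$ from every point of which P-GD settles in $\mathcal N$, with $t_0=0$.
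2. If $\mathcal N$ contains all global minimizers and every proper stationary point is one, then P-GD settles in $\mathcal N$ from every proper point. This holds uniformly over $\{\tilde{\mathcal F}_p\le z\}$ for each $z<\tilde{\mathcal F}_p(0)$.

For the second part of Theorem 1, apply Lemmas 1, 3 and 6 to the set $\mathcal N$ of proper points with $\mathcal R>B_L-C\varepsilon$. Theorem 2 follows in the same way from Lemmas 1, 4 and 6, and Theorem 3 from Lemmas 1, 5 and 6. ∎

We now return to the two assumptions.

**Lemma 7 (Signal-to-Noise Ratio).** For fixed $\varepsilon$ and $\beta\ge\tau/\varepsilon^2$, Assumption 1 holds with probability tending to one as $d\to\infty$.

**Lemma 8 (Random Initialization).** In the second part of Theorem 2, or in Theorem 3, let $m=d$ and $\gamma_l^2=\nu^2/d$ for all $l$. Let $X_l^{(0)}=\alpha O_l$, with independent Haar orthogonal matrices $O_l$ and
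$$\max\{\nu^L,\tau\}\le\alpha^L\le\frac{\beta}{C_L\sqrt d},$$
where $C_L$ depends only on $L$. With probability at least $1-4^{L+3}/d$, the conclusion of that theorem holds from $X^{(0)}$.

For $\beta=1$ and fixed $L,\varepsilon$, all these conditions can be met when $d^{-3/2}\ll\sigma\ll d^{-1}$, which lies within the regime of Liu et al. (2022). In that range, three square factors and a random start attain mean square error $(2+C\varepsilon)\sigma^2/d$.

### 3.1 Shrinkage Theorem

Our main tool is a change of variables that solves the smoothed problem. It holds for every $Y$, all widths and all positive noise levels. Let $\Sigma_0=I$ and
$$\omega_l=\gamma_l^2\operatorname{tr}\Sigma_{l-1},\qquad\Sigma_l=X_l\Sigma_{l-1}X_l^\top+\omega_lI .$$
Thus $\Sigma_l$ is the second moment of the product of the first $l$ perturbed layers. We whiten each layer by these moments:
$$Q_l=\Sigma_l^{-1/2}X_l\Sigma_{l-1}^{1/2}\quad(1\le l\le n),\qquad Q=Q_n\cdots Q_1,\qquad D=X_L\Sigma_n^{1/2}.$$
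Define the nonnegative array $u(X)=(u_{li})$ by $\mathsf s_i(Q_l)^2=u_{li}/(1+u_{li})$. The entry $u_{li}$ is the signal-to-noise ratio of component $i$ in hidden layer $l$.

For any finitely supported nonnegative array with $n$ rows, put
$$\pi_i=\prod_{l=1}^n\frac{u_{li}}{1+u_{li}},\qquad T_l=d_l+\sum_iu_{li},\qquad\Pi=\kappa\prod_{l=1}^nT_l,\qquad g(u)=\Pi-\sum_iy_i^2\pi_i ,$$
and
$$\lambda_l=\sqrt{\Pi/T_l},\qquad\lambda=\sum_{l=1}^n\lambda_l .$$
Note that $\partial\Pi/\partial u_{li}=\lambda_l^2$. Let $\mathcal A$ be the set of arrays supported on the first $\min_ld_l$ columns.

**Theorem 4.**

**Part I.** The function $\tilde{\mathcal F}$ has compact sublevel sets, and
$$\tilde{\mathcal F}(X)-\|Y\|_{\rm F}^2=\|D-YQ^\top\|_{\rm F}^2-\|YQ^\top\|_{\rm F}^2+\Pi(u(X))\ \ge\ g(u(X)).\tag{7}$$
Every $u\in\mathcal A$ is realized by some $X$, in the sense that $\tilde{\mathcal F}(X)=\|Y\|_{\rm F}^2+g(u)$, (5) holds with $s_i=y_i\pi_i$, and $u(X)$ is $u$ with its rows sorted.

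**Part II.** Let $X$ be stationary. For an array $u$ obtained by permuting the columns of $u(X)$, (5) holds with $s_i=y_i\pi_i$, and $\tilde{\mathcal F}(X)=\|Y\|_{\rm F}^2+g(u)$. Each column of $u$ is zero or entirely positive, and we call the latter *active*. An active column satisfies
$$\lambda_l^2\,u_{li}(1+u_{li})=w_i^2\quad\text{for all }l,\qquad\text{where } w_i=y_i\sqrt{\pi_i}.\tag{8}$$
Consequently,
$$y_i=w_ie^{\Theta_i},\qquad s_i=w_ie^{-\Theta_i},\qquad\Theta_i=\sum_{l=1}^n\operatorname{arsinh}\frac{\lambda_l}{2w_i}.\tag{9}$$

**Part III.** If $X$ is stationary and (7) is an equality, no permutation is needed in Part II. This is the case at every global minimizer, and there $u(X)$ minimizes $g$ over $\mathcal A$.

Formula (9) has two consequences that we use repeatedly. First, $y_i-s_i=2w_i\sinh\Theta_i$. Since $\sinh$ is superadditive and $\operatorname{arsinh}x\le x$ on $[0,\infty)$,
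$$\lambda\le y_i-s_i\le2w_i\sinh\frac{\lambda}{2w_i}.\tag{10}$$
So even an arbitrarily strong signal is shrunk by at least $\lambda$. Second,
$$\inf_{w>0}\ w\exp\Big(n\operatorname{arsinh}\frac{\lambda}{2nw}\Big)=\inf_{\theta>0}\frac{\lambda e^{n\theta}}{2n\sinh\theta}=\frac{\lambda}{\sqrt{c_L'}} .\tag{11}$$
The infimum is attained at $\tanh\theta=1/n$, or as $\theta\to\infty$ when $n=1$. For equal $\lambda_l$, it is the threshold below which no singular value can be active. Raising this threshold to the noise edge $2\tau$ costs $\lambda^2=4c_L'\tau^2$, which explains $B_L$.

## 4 Numerical Illustration

The table lists the mean square error in units of $\sigma^2/d$. The values are computed from (1) and Theorem 3, with $\varepsilon\to0$, and do not come from simulation.

| Depth $L$ | 2 | 3 | 4 | 5 | 10 | $\infty$ |
|---|---|---|---|---|---|---|
| P-GD, $B_L$ | 6 | 4.370 | 4.250 | 4.212 | 4.174 | 4.165 |
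| Global minimizer, $A_L$ | 6 | 4 | 3.778 | 3.688 | 3.559 | 3.472 |
| Intermittent P-GD | 6 | 2 | | | | |

Both sequences decrease. For $A_L$, this holds because $(1+1/k)^k$ increases in $k$. For $B_L$, it follows from (11) and the concavity of $\operatorname{arsinh}$. Most of the gain comes from the third factor.

## 5 Discussions

**Trace of the Hessian:** Least squares with an increasing function of the nuclear norm as penalty is soft thresholding. The second order theory therefore predicts the constant $6$ at every depth. Theorem 2 shows that this prediction is wrong for P-GD with $L\ge3$, however small $\sigma$ is, once the layers are wide enough.

**Role of the Initialization:** The second part of Theorem 1 limits guarantees that hold for all proper initializations. It cannot hold from every start. For $L\ge3$, Lemma 9 with $k=1$ gives a rank one trap whose shrinkage vanishes as $\kappa\to0$. A start near the rank one truncated SVD of $Y$ can therefore keep the constant $2$, but then the initialization has done the denoising.

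**Intermittent Perturbation:** An informal explanation of Theorem 3 is as follows. For large perturbations, the dominant nonconstant terms of $\tilde{\mathcal F}$ are those in which all layers but one are replaced by noise. These terms are weight decay. Rare, large perturbations keep them and suppress the other terms.

**Limitations:** We do not quantify how small the step size must be. The upper bounds require a width at least proportional to $\beta/\tau$. The lower bounds require noise that is isotropic within layers and independent across layers.

**Related Literature:** The constant $6$ for soft thresholding is known (Gavish and Donoho, 2014), so our contribution concerns $L\ge3$. Ziyin et al. (2022) and Kamber and Parhi (2026) describe minimizers of deep linear models with explicit weight decay. Orvieto et al. (2023) perturb one layer at a time, which keeps the second order term and removes the higher order terms that Theorem 3 exploits. Stéphanovitch and Stromme (2026) prove recovery by label noise in noiseless two-layer matrix sensing, and ask about the effect of depth.

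Part I of Theorem 4 adapts an idea from communication theory, where chains of noisy linear relays are diagonalized by whitening and majorization (Rong and Hua, 2009). The proof of Lemma 6 is a standard exponential drift argument (Hajek, 1982).

## A Proof of Theorem 4

We use Horn's inequality for a product of matrices (Horn and Johnson, 1991, Section 3.3):
$$\|Z_1\cdots Z_k\|_{\rm F}^2\le\sum_i\prod_j\mathsf s_i(Z_j)^2 .$$
Applied to diagonal matrices, it also shows that sorting each row of an array in decreasing order does not increase $g$.

**Part I.** We have $\mathbb E[W_lZW_l^\top]=\gamma_l^2(\operatorname{tr}Z)I$ for every fixed $Z$. By independence of the layers, $\mathbb EM(X+W)=M(X)$ and
$$\tilde{\mathcal F}(X)=\|Y\|_{\rm F}^2-2\langle Y,M(X)\rangle+\operatorname{tr}\Sigma_L .$$

The definitions give $I-Q_lQ_l^\top=\omega_l\Sigma_l^{-1}$, so $\|Q_l\|_2<1$. Conversely, take any $D$ and any $Q_l$ with $\|Q_l\|_2<1$. We recover $X$ recursively from
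$$\omega_l=\gamma_l^2\operatorname{tr}\Sigma_{l-1},\qquad\Sigma_l=\omega_l(I-Q_lQ_l^\top)^{-1},\qquad X_l=\Sigma_l^{1/2}Q_l\Sigma_{l-1}^{-1/2},\qquad X_L=D\Sigma_n^{-1/2}.$$
Hence $X\mapsto(Q_1,\dots,Q_n,D)$ is a diffeomorphism onto this open set.

In the new variables $M(X)=DQ$. Also $\operatorname{tr}(I-Q_lQ_l^\top)^{-1}=T_l$, so $\omega_{l+1}=\gamma_{l+1}^2\omega_lT_l$, with $\omega_1=\gamma_1^2d$. Therefore
$$\operatorname{tr}\Sigma_L=\|D\|_{\rm F}^2+d\,\omega_L=\|D\|_{\rm F}^2+\Pi .\tag{12}$$
Completing the square in $D$ gives the identity in (7), and Horn's inequality gives the bound. On a sublevel set, $\Pi$ and $D$ are bounded. The $Q_l$ then stay uniformly away from norm one, so the set is compact.

To realize $u\in\mathcal A$, fix an SVD of $Y$ and put $e_{0i}=b_i$. Choose orthonormal vectors $e_{li}\in\mathbb R^{d_l}$ for $i\le\min_jd_j$, and set
$$Q_l=\sum_i\sqrt{\frac{u_{li}}{1+u_{li}}}\;e_{li}e_{l-1,i}^\top,\qquad D=YQ^\top.\tag{13}$$
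The stated properties follow by substitution.

**Part II.** Stationarity in $D$ gives $D=YQ^\top$. Write $S=Y^\top Y$, $Q_{>l}=Q_n\cdots Q_{l+1}$ and $Q_{<l}=Q_{l-1}\cdots Q_1$. Stationarity in $Q_l$ reads
$$Q_{>l}^\top\,QS\,Q_{<l}^\top=\lambda_l^2(I-Q_lQ_l^\top)^{-2}Q_l .\tag{14}$$
Let $\varphi(\rho)=\rho/(1-\rho)^2$. This is an increasing bijection from $[0,1)$ to $[0,\infty)$, and $\varphi(u/(1+u))=u(1+u)$.

Multiply (14) on the right by $Q_l^\top$, and multiply the equation for $l+1$ on the left by $Q_{l+1}^\top$. The left sides agree, so
$$\lambda_l^2\,\varphi(Q_lQ_l^\top)=\lambda_{l+1}^2\,\varphi(Q_{l+1}^\top Q_{l+1})\qquad(1\le l<n).$$
Thus $Q_lQ_l^\top$ and $Q_{l+1}^\top Q_{l+1}$ have the same eigenspaces and the same kernel. Starting from a compact SVD of $Q_1$, we find by induction that all $Q_l$ have the same rank and the form (13), for some orthonormal systems $(e_{li})_i$. Moreover, $w_i^2:=\lambda_l^2u_{li}(1+u_{li})$ does not depend on $l$.

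Next, multiply (14) for $l=1$ on the left by $Q_1^\top$. This gives $Q^\top QS=\lambda_1^2\varphi(Q_1^\top Q_1)$, that is, $\pi_iSe_{0i}=w_i^2e_{0i}$ for each active $i$. So $e_{0i}$ is a right singular vector of $Y$ with singular value $w_i/\sqrt{\pi_i}$. Extend these vectors to an SVD of $Y$ and index the columns accordingly. Since $M(X)=YQ^\top Q$, we obtain (5), (8) and the value of $\tilde{\mathcal F}$.

Finally, write $u_{li}/(1+u_{li})=e^{-2\theta_l}$. Then (8) becomes $\sinh\theta_l=\lambda_l/(2w_i)$, so $\pi_i=e^{-2\Theta_i}$. This is (9).

**Part III.** Equality in (7) means that the permutation in Part II maximizes $\sum_iy_i^2\pi_i$. By the rearrangement inequality, $y_i>y_j$ then implies $\pi_i\ge\pi_j$. After reordering singular vectors with equal singular values, $\pi_i$ is nonincreasing. The quantities $\pi_i$ and $u_{li}$ are all strictly increasing functions of $w_i$, so the array is sorted.

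For any $X$, the columns of $u(X)$ beyond $\min_ld_l$ have $\pi_i=0$. Deleting them decreases $g$, strictly unless they vanish. Part I now gives the claim about global minimizers. ∎

## B Proof of Technical Lemmas

We take $\tau=1$ in Sections B.1–B.5. We will use the following consequence of (8):
$$\lambda_lu_{li}\le w_i\le\lambda_l(1+u_{li}).\tag{15}$$

### B.1 Proof of Lemma 1

Since $y_1a_1=\beta\langle b_*,b_1\rangle a_*+\Gamma b_1$, the sine of the angle between $a_1$ and $a_*$ is at most $3/y_1\le C\varepsilon^2$. The same holds for $b_1$ and $b_*$.

Put $P_a=I-a_1a_1^\top$ and $P_b=I-b_1b_1^\top$. From $P_aYb_1=0$ and $a_1^\top YP_b=0$ we get $Y^*-y_1a_1b_1^\top=N+N'$, where
$$N=-P_a\Gamma b_1b_1^\top-a_1a_1^\top\Gamma P_b,\qquad N'=-(a_1^\top\Gamma b_1)\,a_1b_1^\top+P_aY^*P_b .$$
Assumption 1 gives $\big|\|N\|_{\rm F}^2-2\big|\le C\varepsilon$ and $\|N'\|_{\rm F}\le C\varepsilon+9\beta/y_1^2\le C\varepsilon$. The matrix $N$ is orthogonal to every $a_ib_i^\top$, so
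$$\|M(X)-y_1a_1b_1^\top-N\|_{\rm F}^2=\mathcal E+\|N\|_{\rm F}^2 .$$
The triangle inequality completes the proof. ∎

### B.2 Proof of Lemma 2

By Theorem 4, $u=u(X)$ minimizes $g$ over $\mathcal A$. The first column is active, and (10) gives $\lambda\le y_1-s_1<2$.

If $n=1$, then $g$ separates over columns, and minimizing each term gives $s_i=(y_i-\lambda)_+$. Hence $2y_is_i\ge2y_i(y_i-\lambda)\ge y_i^2-\lambda^2$, as required.

Let $n\ge2$. In each row $l$, we move the amount
$$\hat u_l=\Big(1-\frac1n\Big)\frac{\lambda}{\lambda_l}$$
from column $1$ to column $i$. This leaves $\Pi$ unchanged. The move is feasible, because (15) and $w_1\ge s_1\ge y_1-2$ give $\hat u_l/u_{l1}\le\lambda/(w_1-\lambda)\le\varepsilon/2$.

The move multiplies $\pi_1$ by $\prod_l\big(1-\frac{\hat u_l}{u_{l1}(1+u_{l1}-\hat u_l)}\big)$. By (8), the term $y_1^2\pi_1$ therefore decreases by at most
$$(1+\varepsilon)\,w_1^2\sum_l\frac{\hat u_l}{u_{l1}(1+u_{l1})}=(1+\varepsilon)\sum_l\lambda_l^2\hat u_l=(1+\varepsilon)\Big(1-\frac1n\Big)\lambda^2 .$$
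Since $\sum_l1/\hat u_l=n/(n-1)$, the AM–GM inequality shows that the new value of $\pi_i$ is at least
$$\prod_l\Big(1+\frac1{\hat u_l}\Big)^{-1}\ge\Big(1+\frac1{n-1}\Big)^{-n}=\Big(1-\frac1n\Big)c_L .$$
The move cannot decrease $g$. Hence
$$y_is_i=y_i^2\pi_i\ge\Big(1-\frac1n\Big)\big(c_Ly_i^2-(1+\varepsilon)\lambda^2\big).$$
The claim follows from $1-1/n\ge1/2$, $s_i\ge0$ and $\lambda\le y_1-s_1$. ∎

### B.3 Proof of Lemma 3

For $L=2$, the global minimizers form a trap, and (6) applies because $c_2=c_2'$. Let $n\ge2$. We first show how to obtain traps from $g$.

**Lemma 9.** Let $n\ge2$, $k\le\min_ld_l$ and $\underline u_1,\dots,\underline u_n\ge0$. Put
$$\mathcal B=\{u:\ u_{li}\ge\underline u_l\text{ for }i\le k,\ \ u_{li}=0\text{ for }i>k\},\qquad g^*=\min_{\mathcal B}g .$$
Suppose every minimizer of $g$ on $\mathcal B$ has $u_{lk}>\underline u_l$ whenever $\underline u_l>0$. Then
$$\mathcal M=\{X:\ u(X)\in\mathcal B,\ \tilde{\mathcal F}(X)=\|Y\|_{\rm F}^2+g^*\}$$
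is a trap. On it, $u(X)$ minimizes $g$ over $\mathcal B$, and (5) holds with $s_i=y_i\pi_i$.

*Proof.* The minimum exists because $g$ is coercive. Sorting the rows of a minimizer and realizing it shows that $\mathcal M$ is nonempty. It is compact by Theorem 4 and the continuity of $u(X)$. For $X\in\mathcal M$, (7) is an equality and $u(X)$ is a minimizer.

Hence $\mathcal M$ lies in the open set on which $y_1^2u_{2,k+1}<\kappa/2$, and $u_{lk}>\underline u_l$ whenever $\underline u_l>0$. Take $X$ in this set, and let $u^{\le k}\in\mathcal B$ consist of the first $k$ columns of $u(X)$. Since $\partial\Pi/\partial u_{li}\ge\kappa$ and $\pi_i\le u_{1i}u_{2i}$,
$$\tilde{\mathcal F}(X)-\|Y\|_{\rm F}^2\ge g(u^{\le k})+\frac\kappa2\sum_l\sum_{i>k}u_{li}\ge g^* .$$
Equality forces $X\in\mathcal M$. So $\mathcal M$ is a trap, and Part III of Theorem 4 gives the last claim. ∎

We first consider arrays supported on one column. The function $\Pi(u)-\Pi(0)$ is a polynomial with nonnegative coefficients and no constant term. It is therefore at least the sum of its values on the separate columns of $u$. A proper point gives an array with $g(u)<g(0)$, by (7). One of its columns, moved to the first position, then also has $g<g(0)$. Thus Lemma 9 with $k=1$ and $\underline u=0$ gives a trap of proper points.

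Set $\bar\lambda=2(1-100\varepsilon)\sqrt{c_L'}\le2$. If every one-column minimizer has $y_1(1-\pi_1)\ge\bar\lambda$, then $\mathcal E\ge\bar\lambda^2$ on this trap, and we are done.

Otherwise, fix a one-column minimizer $(u_l)$ with $y_1(1-\pi_1)<\bar\lambda$. In the rest of the proof, $\pi_1,T_l,\Pi,\lambda_l$ and $w=y_1\sqrt{\pi_1}$ refer to this array. Its entries are positive, so its first order conditions are (8). By (10), $\lambda<\bar\lambda$. Also $w\ge y_1-2$. We construct a trap with $K$ active columns.

**Step 1: the box.** Let $\underline w=\bar\lambda\sqrt{n^2-1}/(2n)\le1$, and define $\underline u_l>0$ by
$$\lambda_l^2\,\underline u_l(1+\underline u_l)=\underline w^2 .$$
By concavity of $\operatorname{arsinh}$,
$$\underline\pi:=\prod_l\frac{\underline u_l}{1+\underline u_l}=\exp\Big(-2\sum_l\operatorname{arsinh}\frac{\lambda_l}{2\underline w}\Big)\ge\Big(\frac{n-1}{n+1}\Big)^n=\frac{c_L'\,\underline w^2}{\bar\lambda^2}.$$
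With (4) and $n\ge2$, this gives
$$\underline\pi\ge\tfrac19,\qquad y_K^2\,\underline\pi\ge(1+100\varepsilon)\,\underline w^2.\tag{16}$$
Let $\mathcal B$ be the box of Lemma 9 with $k=K$ and these $\underline u_l$. Let $u'$ be any minimizer of $g$ on $\mathcal B$. We mark its quantities with a prime, and write $v_l=u'_{l1}$ and $w'=y_1\sqrt{\pi_1'}$. Its first order conditions are
$$\lambda_l'^2\,u'_{li}(1+u'_{li})\ge y_i^2\pi_i'\quad(i\le K),\qquad\text{with equality if }u'_{li}>\underline u_l .\tag{17}$$

**Step 2: the first column dominates.** We use an elementary fact: if $x,z\ge0$, $0\le q\le1$ and $x(1+x)\le q^2z(1+z)$, then $x\le qz$. It gives $\underline u_l\le2u_l/y_1$.

Consider the array with $\underline u_l$ in columns $2,\dots,K$ and $u_l-(K-1)\underline u_l\ge u_l/2$ in column $1$. It lies in $\mathcal B$ and has the same $\Pi$. The product $\pi$ of its first column is at least $\pi_1^2\ge1-4/y_1$. Also, by (15), $\Pi-g(0)\le\sum_l\lambda_l^2u_l\le\lambda w\le2y_1$. Hence
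$$g(u')\le g(0)-y_1^2+6y_1<g(0).\tag{18}$$
On the other hand, $g(u')\ge g(0)-w'^2-9K$. Thus $y_1^2-6y_1-9K\le w'^2\le y_1^2$, and in particular $w'\ge y_1/2$.

For $2\le i\le K$, either $u'_{li}=\underline u_l$, or (17) and the elementary fact give $u'_{li}\le3v_l/w'\le6v_l/y_1$. With $\delta=7\varepsilon$, we conclude that
$$\Big|\frac{w'^2}{w^2}-1\Big|\le\delta,\qquad\sum_{i\ge2}u'_{li}\le\delta\max\{u_l,v_l\}.\tag{19}$$

**Step 3: the $\lambda_l$ barely increase.** This estimate must be uniform in the depth, so we cannot multiply layerwise error bounds. Instead, let $\phi_l(z)=z(1+z)/(d_l+z)$. This function is strictly increasing and satisfies
$$q^2\phi_l(z)\le\phi_l(qz)\le q\,\phi_l(z)\qquad(0<q\le1).$$
Equation (8) says that $\Pi\,\phi_l(u_l)=w^2$ for all $l$.

We claim that $\Pi'\le r\,\Pi$, where $r=(1+\delta)(1-\delta)^{-3}$. This is clear unless $T_j'>T_j$ for some $j$. For such a $j$, (19) gives $v_j>(1-\delta)u_j>\underline u_j$, and then $T_j'\le(d_j+v_j)/(1-\delta)$. So (17) is an equality for the entry $v_j$, and
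$$(1-\delta)^2\,\Pi'\phi_j(u_j)\le\Pi'\phi_j(v_j)\le\frac{w'^2}{1-\delta}\le\frac{1+\delta}{1-\delta}\,\Pi\,\phi_j(u_j).$$
This proves the claim.

Now take any $l$. By (17) and (19),
$$r\,\Pi\,\phi_l(v_l)\ge\Pi'\phi_l(v_l)\ge w'^2\ge(1-\delta)\,\Pi\,\phi_l(u_l).$$
With $q=(1-\delta)/r$, this gives $\phi_l(v_l)\ge\phi_l(qu_l)$. Hence $v_l\ge qu_l$ and $T_l'\ge qT_l$. Therefore
$$\frac{\lambda_l'^2}{\lambda_l^2}\le\frac rq=\frac{(1+\delta)^2}{(1-\delta)^7}\le1+70\varepsilon.\tag{20}$$

**Step 4: no constraint is tight.** Suppose $u'_{li}=\underline u_l$ for some $l$ and some $i\le K$. Then (20), (17) and (16) give
$$(1+70\varepsilon)\,\underline w^2\ge y_i^2\pi_i'\ge y_K^2\,\underline\pi\ge(1+100\varepsilon)\,\underline w^2,$$
a contradiction. Lemma 9 now yields a trap, and its points are proper by (18). On it, $s_i\ge y_K/9$ for all $i\le K$. So $\mathcal E\ge(K-1)y_K^2/81\ge4\ge4c_L'$. ∎

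### B.4 Proof of Lemma 4

In both parts, $1\le n\ell\le3$ and $y_1\le2\beta$. Every array has $\lambda_l^2\ge\kappa m^{n-1}=\ell^2$.

The one-column array with all entries equal to $n$ has $\pi_1\ge1/e$ and $\Pi-g(0)\le n^2\ell^2e^{n^2/m}\le10$. Hence $\min_{\mathcal A}g\le g(0)-y_1^2/4$, and proper points exist.

Suppose that a global minimizer has no active column other than the first. Then $w_1^2\ge g(0)-\min_{\mathcal A}g\ge y_1^2/4$. By (15), $u_{l1}\le y_1/\ell\le2n\beta$. The condition on $m$ gives
$$\lambda_l^2\le\ell^2(1+2n\beta/m)^{n-1}\le e^{2\varepsilon}\ell^2 .$$
By (10), $y_1-s_1\le(1+C\varepsilon)n\ell$, which is the stated bound on $\mathcal E$. It remains to exclude the other columns, and to prove the last claim.

*First part.* Let a column $i\ge2$ be active, with mean entry $\bar u$. The function $\log\frac{z}{1+z}$ is concave, and $\sup_{z>0}z^{n-1}/(1+z)^n=c_L/n$. Hence
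$$\pi_i\le\Big(\frac{\bar u}{1+\bar u}\Big)^n\le\frac{c_L\bar u}{n}.$$
Deleting the column changes $g$ by at most $\bar u\,(c_Ly_i^2/n-n\ell^2)$, which is negative by (4). So the point is not a global minimizer.

*Second part.* At any stationary point, (9) and (11) show that an active column has $y_i\ge n\ell/\sqrt{c_L'}=2+2\varepsilon$. Only the first column can therefore be active, and at a proper stationary point it is.

By (8), $u_{l1}(1+u_{l1})/(m+u_{l1})$ does not depend on $l$. So all $u_{l1}$ equal a common value $z$, which solves
$$J(z):=\kappa(m+z)^{n-1}(1+z)^{n+1}z^{1-n}=y_1^2 .$$
Since $\log J$ is strictly convex in $\log z$, there are at most two roots. The value of $g$ is
$$\psi(z)=\kappa(m+z)^n-y_1^2\Big(\frac z{1+z}\Big)^n,$$
and $\psi'$ has the sign of $J-y_1^2$. If there are two roots, $\psi$ increases up to the smaller one, which is therefore not proper. All proper stationary points thus have the same value. The global minimizers are among them. ∎

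### B.5 Proof of Lemma 5

Realize the one-column array $(1,1)$ as in Theorem 4. This point has $M(X)=y_1a_1b_1^\top/4$, so $\mathcal F(X)<\mathcal F(0)$. It also has $\tilde{\mathcal F}(X)-\tilde{\mathcal F}(0)\le3\ell^2-y_1^2/4<0$. Hence it is proper. Global minimizers exist because $\tilde{\mathcal F}_p\ge p\tilde{\mathcal F}$.

Write $\tilde{\mathcal F}_p=\mathcal F+pV$, where $V=\operatorname{tr}\Sigma_L-\|M\|_{\rm F}^2$ does not involve $Y$. Let $X$ be a proper stationary point, and put $M=M(X)$. Comparing gradients shows that $X$ is stationary for $\tilde{\mathcal F}$ with the fixed target
$$Y'=M+(Y-M)/p .$$
By Theorem 4, $Y'=\sum_iy_i'a_ib_i^\top$ and $M=\sum_is_ia_ib_i^\top$. Since $Y=pY'+(1-p)M$, the form (5) holds after reindexing, with $y_i=py_i'+(1-p)s_i$.

For an active column, $y_i's_i=w_i^2$, and (8) gives $y_i'/s_i=1/\pi_i\ge\lambda_1^2\lambda_2^2/w_i^4$. Since $\lambda_l\ge\ell$, we get $y_i'^3s_i\ge\ell^4$. By the AM–GM inequality and $p\le1/2$,
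$$y_i\ge4\big((py_i'/3)^3\,s_i/2\big)^{1/4}\ge8\cdot54^{-1/4}>2.9 .$$
So only the first column is active.

As in Section B.4, its two entries have a common value $z$. Put $\Lambda=\lambda_1=\lambda_2=\ell\sqrt{1+z/m}$ and $\rho=z/(1+z)$. Then $w_1=\Lambda\sqrt{z(1+z)}$, $y_1'=w_1/\rho$ and $s_1=w_1\rho$. Hence
$$y_1=\Lambda\,\frac{z^2+2pz+p}{\sqrt{z(1+z)}},\qquad y_1-s_1=p\Lambda\,\frac{1+2z}{\sqrt{z(1+z)}}.\tag{21}$$
Using (12), $\|D\|_{\rm F}=w_1$ and $y_1s_1=pw_1^2+(1-p)s_1^2$, we find
$$\tilde{\mathcal F}_p(X)-\tilde{\mathcal F}_p(0)=p\kappa(2mz+z^2)-y_1s_1=\Lambda^2z\Big(p\,\frac{2m+z}{m+z}-\frac{z^2+2pz+p}{1+z}\Big).\tag{22}$$

Suppose $z\le1$. Since (22) is negative and $(2m+z)/(m+z)\ge3/2$, we get $z^2+pz/2>p/2$. This forces $p\le4z^2$. Then (21) gives $y_1\le13\Lambda\le37\varepsilon^{-3/2}$, contradicting (4).

Thus $z>1$. On this range the first expression in (21) is strictly increasing, because the logarithmic derivative of its numerator is at least $1/z$ and that of its denominator is smaller. So $z$ and the value (22) are unique, and $X$ is a global minimizer.

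Finally, $y_1\ge s_1\ge\ell z/\sqrt2$ gives $z\le\beta\le m$, so $\Lambda\le\sqrt2\,\ell$. By (21), $y_1-s_1\le3p\ell=6\sqrt\varepsilon$. ∎

### B.6 Proof of Lemma 6

Write $f=\tilde{\mathcal F}_p$. Let $z_-<z_+$, and let $\mathcal U$ be a bounded open set with $f<z_+$ inside and $f=z_+$ on the boundary. Suppose its closure contains no stationary point with value in $(z_-,z_+]$. Fix $0<\delta<(z_+-z_-)/2$.

We claim that P-GD settles in $\mathcal U$ with $t_0=0$, and also settles in $\{f\le z_-+2\delta\}$. Both statements hold uniformly over $X^{(0)}\in\mathcal U$ with $f(X^{(0)})\le z_+-\delta$.

By compactness, there is $q>0$ with $\|\nabla f\|^2\ge3q$ on $\overline{\mathcal U}\cap\{f\ge z_-+\delta\}$. The stochastic gradients are unbiased and bounded on $\mathcal U$. So there is $H$ such that, when $X^{(t)}\in\mathcal U$ and $\eta\le1$, the function $f$ varies by at most $H\eta$ along the step, and
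$$\mathbb E\big[f(X^{(t+1)})-f(X^{(t)})\,\big|\,X^{(t)}\big]\le-\eta\|\nabla f(X^{(t)})\|^2+H\eta^2 .$$
Let $\eta\le q/H$ and $\theta=\min\{1/H,q/H^2\}$, and put
$$Z_t=\exp\big(\theta\,(f(X^{(t)})-z_--\delta)/\eta\big).$$
Suppose $X^{(t)}\in\mathcal U$. If $Z_t\ge1$, the bound $e^x\le1+x+x^2$ on $[-1,1]$ gives $\mathbb E[Z_{t+1}\mid X^{(t)}]\le e^{-\theta q}Z_t$. If $Z_t<1$, then $Z_{t+1}\le e$. With $\zeta$ the exit time from $\mathcal U$, it follows that
$$\mathbb E\big[Z_t\mathbf 1_{\zeta\ge t}\big]\le e^{-\theta qt}Z_0+H',\qquad H'=\frac{e}{1-e^{-\theta q}} .$$
On $\{\zeta=t\}$ we have $f(X^{(t)})\ge z_+-H\eta$. Markov's inequality therefore gives $\mathbb P(\zeta=t)\le e(1+H')e^{-\theta\delta/\eta}$. For $t\ge(z_+-z_-)/(q\eta)$, it also gives
$$\mathbb P\big(\zeta\ge t,\ f(X^{(t)})>z_-+2\delta\big)\le(1+H')e^{-\theta\delta/\eta}.$$
A union bound proves the claim with $c=\theta\delta/2$.

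*First part.* Let $z_-$ be the value of $f$ on the trap. Choose a bounded open neighborhood $\mathcal N'\subseteq\mathcal N$ of the trap with $\min_{\partial\mathcal N'}f>z_-$. A polynomial has finitely many critical values. So we can choose $z_+\in(z_-,\min_{\partial\mathcal N'}f)$ such that $(z_-,z_+]$ contains none. Apply the claim to $\mathcal U=\mathcal N'\cap\{f<z_+\}$, with $\delta$ small enough for the given start.

*Second part.* Take $z_-=\min f$, $z<z_+<f(0)$ and $\mathcal U=\{f<z_+\}$. The sublevel sets are compact, so $\{f\le z_-+2\delta\}\subseteq\mathcal N$ for small $\delta$. ∎

### B.7 Proof of Lemma 7

For i.i.d. centered entries with a finite fourth moment, $\|\Gamma\|_2/\tau\to2$ in probability (Yin et al., 1988). The empirical law of the singular values of $\Gamma/\tau$ converges to the density $\pi^{-1}\sqrt{4-x^2}$ on $[0,2]$ (Marchenko and Pastur, 1967). Hence $\mathsf s_{K+1}(\Gamma)/\tau\to2$.

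The variable $a_*^\top\Gamma b_*/\tau$ is centered with variance $1/d$. Each of $\|\Gamma b_*\|_2^2/\tau^2$ and $\|\Gamma^\top a_*\|_2^2/\tau^2$ is an average of $d$ independent variables with mean one and bounded variance. Chebyshev's inequality gives the remaining conditions. ∎

### B.8 Proof of Lemma 8

We show that the gradient flow of $\tilde{\mathcal F}_p$ reaches a proper point in finite time. This suffices. On a bounded time interval, P-GD converges in probability to the flow as $\eta\to0$, by Doob's and Gronwall's inequalities. The uniform statement in Lemma 6 then applies.

In this proof, $C$ may depend on $L$. Rescale so that $\alpha=1$. Then $\nu\le1$, $\|\Gamma\|_2\le3$ and $\beta\ge C_L\sqrt d$. Write
$$\tilde{\mathcal F}_p=\|Y\|_{\rm F}^2-2\beta h+G,\qquad h=a_*^\top Mb_*,\qquad G=(1-p)\|M\|_{\rm F}^2+p\operatorname{tr}\Sigma_L-2\langle\Gamma,M\rangle .$$
Since $\mathbb E\,h(X^{(0)})^2=1/d$, we have $h(X^{(0)})\ge-2^{-L-3}$ with the stated probability. Let $r$ be the arc length travelled by the flow, and put $R=1+r/\sqrt L$. Then $\sum_l\|X_l-O_l\|_{\rm F}^2\le r^2$.

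**Bounds on $G$.** Unrolling the recursion for $\Sigma_l$ gives
$$\operatorname{tr}\Sigma_L=d\sum_{S\subseteq\{1,\dots,L\}}\nu^{2|S|}\prod_I\frac{\|X_I\|_{\rm F}^2}{d}.$$
Here $I$ runs over the $|S|+1$ possibly empty intervals left by removing $S$, and $X_I$ is the product of the layers in $I$.

Expanding around the $O_l$ shows that a product of $k\le2L$ layers or their transposes has Frobenius norm at most $\sqrt d+CR^k$. Inserting $\Gamma$ into the product multiplies this bound by at most $3$. Hence
$$\frac{\|X_I\|_{\rm F}^2}{d}\le C\Big(1+\frac{R^{2|I|}}d\Big),\qquad\big\|\nabla\|X_I\|_{\rm F}^2\big\|\le C\big(\sqrt d+R^{2|I|-1}\big).$$
Multiplying out, and treating $\langle\Gamma,M\rangle$ in the same way, we obtain
$$G\le C(d+R^{2L}),\qquad\|\nabla G\|\le C\big(\sqrt d+R^{2L-1}\big).\tag{23}$$

**Bounds on $\nabla h$.** For $r\le1/2$, all singular values of the layers are at least $1/2$, so $\|\nabla h\|\ge2^{-L}$. In general, $\nabla_{X_l}h$ has rank at most one and $h=\langle\nabla_{X_l}h,X_l\rangle$. Thus $|h|\le\|\nabla_{X_l}h\|_{\rm F}\|X_l\|_2$. The average of the $\|X_l\|_2$ is at most $R$, so Jensen's inequality gives
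$$\|\nabla h\|\ge\sqrt L\,|h|/R .\tag{24}$$

**Growth of $h$.** Put $\chi=\|\nabla G\|/(2\beta\|\nabla h\|)$. While $\chi\le1/4$, the flow has speed at least $\beta\|\nabla h\|$, and
$$\frac{dh}{dr}\ge\frac{1-\chi}{1+\chi}\,\|\nabla h\|\ge(1-2\chi)\|\nabla h\| .$$
For $r\le1/2$, we have $\chi\le C/C_L\le1/4$. So at $r=1/2$ we have $h\ge2^{-L-3}\ge2cR^L$, where $c=3^{-L}/16$.

Let $\delta>0$ be small. From then on, as long as $h\ge cR^L$ and $R^L\le\delta\beta$, (23) and (24) give
$$\chi\le\frac{C\big(\sqrt d\,R^{1-L}+R^L\big)}{\beta}\le\frac14,\qquad\frac{d\log(h/R^L)}{d\log R}\ge-2L\chi .$$
The total decrease of $\log(h/R^L)$ is thus at most $C(1/C_L+\delta)<\log2$. So $h\ge cR^L$ persists until $R^L=\delta\beta$. This point is reached in finite time, since the speed is bounded below.

There, using (23) and $\tilde{\mathcal F}_p(0)\ge\|Y\|_{\rm F}^2$,
$$\tilde{\mathcal F}_p(X)-\tilde{\mathcal F}_p(0)\le-2c\,\delta\beta^2+C(d+\delta^2\beta^2).$$
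The right side is negative if we first choose $\delta$ small and then $C_L$ large, both depending only on $L$. ∎
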